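\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{claim}{Published statement}
\newcommand{\clu}{\textsc{BregmanTron}}
\newcommand{\E}{\mathbb{E}_S}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}[1]{\boldsymbol{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\medskip\noindent$\triangleright$ \textbf{#1}}

\title{The \clu{} Descent Theorem:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \clu{} of \citet{nm} learns a linear classifier together with a proper
canonical loss. Its main theorem asserts that the loss drops by an explicit
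amount at each iteration where the link is stable and the mean operator is still
poorly estimated.

That theorem cannot be proved at its stated strength, because it is false. We
give two runs that meet all its hypotheses: in one the loss drops by less than
the stated amount, and in the other it increases. We then prove the same
inequality, with the same learning rate and stability parameters, after amending
two hypotheses. A constant $2$ becomes $4$, and one more ratio of slopes is
bounded, as the original argument tacitly assumes. Neither amendment can be
omitted. The proof takes about a page. It makes no use of the optimality of the
fitted link, so it needs no Lagrange multipliers and also covers the variants of
the algorithm.
\end{abstract}

\section{Introduction}\label{sec-int}

A loss for class probability estimation is proper when the true class
probability minimizes its expectation \citep{savage}. Such a loss can be
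recovered from its canonical link \citep{rw}, so an algorithm that fits the link
is also choosing its loss. The \clu{} \citep{nm} does this by alternating
gradient steps on a classifier with refits of the link. The difficulty in its
analysis is that the objective changes at every iteration.

The main theorem of \citet{nm} says that the objective nevertheless decreases,
as long as the link moves little. Its proof goes through seven lemmas and an
auxiliary theorem, including a three-point Bregman decomposition, two inductions
over the sample, and a case analysis of Karush--Kuhn--Tucker (KKT) conditions.

\textbf{Our first contribution} is negative: the theorem is false as stated
(Theorem~\ref{th-false}). The counterexamples are one-dimensional, start from
the algorithm's initialization and can be checked by hand. We therefore do not
prove the published statement, but a corrected one.

\textbf{Our second contribution} is a short proof of the corrected statement
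(Theorem~\ref{th-main}), whose conclusion is the published one. We first move
the classifier with the link frozen, which is a gradient step on a smooth
function. We then move the link with the classifier frozen, and bound the cost
one example at a time by comparison with the square loss. The proofs are in the
appendix and assume no result of \citet{nm}.

\section{Definitions and notations}\label{sec-def}

The sample is $S=\{(\ve{x}_i,y_i): 1\le i\le m\}$, with $\ve{x}_i\in\R^d$ and
$y_i\in\{0,1\}$. We write $\E$ for the average over $S$ and let
$X=\max_i\|\ve{x}_i\|_2>0$.

\head{Links.}
For $0<n\le N$, an \emph{$(n,N)$-link} is an increasing bijection $u$ from a
compact interval, its \emph{domain} $[u^{-1}(0),u^{-1}(1)]$, onto $[0,1]$, such
that
\[
n(z'-z)\le u(z')-u(z)\le N(z'-z)\qquad\text{for all $z\le z'$ in the domain.}
\]
We extend $u$ by $0$ to the left of its domain and by $1$ to the right. The
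upper bound then holds on all of $\R$, but the lower bound does not.

\head{Losses.}
Let $U(z)=\int_{u^{-1}(0)}^z u(s)\,\mathrm{d}s$ and let $U^\star$ be its convex
conjugate. The proper canonical loss of $u$ charges $D_{U^\star}(y\|c)$ for the
estimate $c\in[0,1]$ on label $y$, where
$D_F(a\|b)=F(a)-F(b)-(a-b)F'(b)$ is the Bregman divergence.

\section{Related work}\label{sec-rel}

\head{Learning the link.}
The alternation of gradient steps and link fits comes from the Isotron
\citep{ks} and its Lipschitz version \citep{kkks}. The KKT argument of
\citet{nm} is adapted from the latter paper. \citet{wn} and \citet{lwpn} learn
proper losses with other algorithms. \citet{hty} analyze the Isotron in the
agnostic setting, for a different guarantee and using the optimality of the
fitted link. We know of no earlier correction or alternative proof of the
\clu{} theorem. All our references to it are to the arXiv version of February
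2020.

\head{Tools.}
Our ingredients are known. The integral form of the loss is the matching loss of
\citet{ahw}, an instance of the Fenchel--Young losses of \citet{bmn}. The bound
on a gradient step is the usual descent lemma \citep{nesterov}. The comparison
with the square loss for bi-Lipschitz links is used by \citet{nm}; see also
\citet{ggks}. The idea that stability at one example spreads to the whole sample
is due to \citet{nm}. We reprove each of these in a line or two. The
simplification comes from treating the two halves of an iteration separately.

\section{Learning proper canonical losses}\label{sec-clu}

\head{The algorithm.}
The \clu{} starts from the link $u_0(z)=az+b$, clipped to $[0,1]$, and the
estimates $\hat y_{0,i}=u_0(0)=b$. Its sample and estimated \emph{mean
operators} are $\ve{\mu}_y=\E[y\ve{x}]$ and $\ve{\mu}_t=\E[\hat y_t\ve{x}]$.
Iteration $t=0,1,\dots$ has parameters $0<n_t\le N_t$ and a learning rate
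$\eta_t>0$.

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\begin{description}
\item[Step 1.] Set $\ve{w}_1=\ve{0}$ if $t=0$, and
$\ve{w}_{t+1}=\ve{w}_t+\eta_t(\ve{\mu}_y-\ve{\mu}_t)$ otherwise.
\item[Step 2.] Sort $S$ so that the scores $z_i=\ve{w}_{t+1}^\top\ve{x}_i$
satisfy $z_1\le\dots\le z_m$.
\item[Step 3.] Let $\hat{\ve{y}}_{t+1}$ minimize
$\E[D_{U_t^\star}(\hat y\|\hat y_t)]$ subject to $\hat y_1\ge0$,
$\hat y_m\le1$ and
\[
n_t(z_{i+1}-z_i)\le\hat y_{i+1}-\hat y_i\le N_t(z_{i+1}-z_i),\qquad 1\le i<m.
\]
\item[Step 4.] Let $u_{t+1}$ interpolate the points $(z_i,\hat y_{t+1,i})$
linearly, and continue it down to $0$ and up to $1$ with slopes in $[n_t,N_t]$.
\end{description}
\end{minipage}}
\end{center}
Our positive results use only the following consequence of Steps 3 and 4:
\begin{equation}\label{eq-fit}
\text{$u_{t+1}$ is an $(n_t,N_t)$-link, its domain contains each $z_i$, and
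$u_{t+1}(z_i)=\hat y_{t+1,i}$.}
\end{equation}

\head{Analysis of the \clu.}
For $t\ge1$, let
\begin{gather*}
L_t=\E\big[D_{U_t^\star}(y\|u_t(\ve{w}_t^\top\ve{x}))\big],\qquad
G_t=\|\ve{\mu}_y-\ve{\mu}_t\|_2,\\
p_t^*=\max\big\{\E[y],\ \E[u_t(\ve{w}_{t+1}^\top\ve{x})]\big\}.
\end{gather*}
Here $L_t$ is the loss $\ell_t^t(S,\ve{w}_t)$ of \citet{nm}. As they do, we
assume $p_t^*>0$ and put $f(z)=z/(1+z)$.

\begin{definition}\label{def-stable}
Iteration $t$ is \emph{$\kappa$-stable} if $z_1\ge u_t^{-1}(0)$ and
\[
(1-\kappa)\,u_t(z_1)\le u_{t+1}(z_1)\le(1+\kappa)\,u_t(z_1).
\]
\end{definition}
This is $(\kappa,\kappa)$-stability in \citet{nm}. The condition
$z_1\ge u_t^{-1}(0)$ is implicit there: links are defined to be strictly
increasing, so writing $u_t(z_1)$ presupposes it. It is automatic when
$u_t(z_1)>0$. With clipped links it must be stated, as the remark in
Appendix~\ref{app-false} shows.

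Fix $t\ge1$ and $\delta_t>0$. The published hypotheses are
$f(\delta_t)$-stability and
\begin{gather}
G_t\ge 2\sqrt{p_t^*\delta_t}\,X\qquad\text{(the \emph{$\delta_t$-regime})},
\label{eq-regime}\\
\eta_t=\frac{1-\gamma_t}{2N_tX^2}
\left(1-\frac{f(\delta_t)(1+f(\delta_t))\,p_t^*X}{G_t}\right)
\quad\text{with }0\le\gamma_t\le\sqrt{f(f(\delta_t))/2},\label{eq-rate}\\
N_t/n_t\le1+f(\delta_t),\qquad N_{t-1}/n_t\le1+f(\delta_t).\label{eq-ratios}
\end{gather}

\begin{claim}
If iteration $t$ is $f(\delta_t)$-stable and satisfies \eqref{eq-regime},
\eqref{eq-rate} and \eqref{eq-ratios}, then
\begin{equation}\label{eq-goal}
L_{t+1}\le L_t-\frac{p_t^*f(\delta_t)}{n_t}.
\end{equation}
\end{claim}

Our two amendments are
\begin{gather}
G_t\ge4\sqrt{p_t^*\delta_t}\,X,\label{eq-regime4}\\
N_t/n_{t-1}\le1+f(\delta_t).\label{eq-extra}
\end{gather}

\begin{theorem}\label{th-false}
The published statement is false, and it remains false if only one of
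\eqref{eq-regime4} and \eqref{eq-extra} is added. More precisely, its hypotheses
hold at some iteration $t$ of
\begin{itemize}
\item[(a)] a run where all slope bounds equal $1$, so that \eqref{eq-extra}
holds, and \eqref{eq-goal} fails;
\item[(b)] a run where \eqref{eq-regime4} holds and $L_{t+1}>L_t$.
\end{itemize}
\end{theorem}
(Proof in Appendix~\ref{app-false}.) Together, the amendments suffice.

\begin{theorem}\label{th-main}
If iteration $t$ is $f(\delta_t)$-stable and satisfies \eqref{eq-rate},
\eqref{eq-ratios}, \eqref{eq-regime4} and \eqref{eq-extra}, then
\eqref{eq-goal} holds.
\end{theorem}
(Proof in Appendix~\ref{app-main}.) Condition \eqref{eq-extra} follows from
\eqref{eq-ratios} whenever $n_{t-1}\ge n_t$, for instance when the slope bounds
are constant in time. Condition \eqref{eq-regime4} is the $4\delta_t$-regime. In
the original $\delta$-regime one can thus take $\delta_t=\delta/4$ in all the
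hypotheses, and obtain at least a quarter of the announced decrease, since
$f(\delta/4)\ge f(\delta)/4$. One can also keep the constant $2$ and tighten the
tolerances instead.

\begin{corollary}\label{cor}
\begin{itemize}
\item[(i)] Assume \eqref{eq-regime}, and \eqref{eq-rate} with $\gamma_t=0$. Let
$\kappa=f(\delta_t)/10$. If iteration $t$ is $\kappa$-stable and the three
ratios in \eqref{eq-ratios} and \eqref{eq-extra} are at most $1+\kappa$, then
\eqref{eq-goal} holds.
\item[(ii)] Theorem~\ref{th-main} and part (i) remain true if Step 3 returns any
feasible point.
\end{itemize}
\end{corollary}
(Proof in Appendix~\ref{app-cor}.)

\section{Discussion}\label{sec-dis}

The two amendments correspond to two places in the original argument. First, the
lemma that propagates stability gives $u_t$ the lower slope $n_t$, whereas only
$n_{t-1}$ is available. The published hypotheses put no lower bound on
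$n_{t-1}$, and \eqref{eq-extra} supplies one.

Second, the lemma that bounds the term called $F_{t+1}$ uses the inequality
$\eps_t\le2(\sqrt{K_t}-\sqrt2)\sqrt{\eps_t}$ for arbitrary $K_t>1$, although its
right-hand side is negative for $K_t<2$. The same lemma reaches the bound
$\eps_t^2p_t^*/n_t$ with $\eps_t=f(\delta_t)$, and then drops the square. Under
its amended hypotheses, Theorem~\ref{th-main} does give the first power of
$f(\delta_t)$.

Corollary~\ref{cor}(ii) covers the variant in which the bounds on $u_{t+1}(z_1)$
are imposed as constraints in Step 3, for which \citet{nm} carry out a second
KKT analysis. It also covers the stable iterations of their two experimental
variants, which pick a non-optimal feasible point or fit the labels in place of
$\hat{\ve{y}}_t$.

\section{Conclusion}\label{sec-con}

The descent guarantee of the \clu{} fails as published and holds after two
amendments. The reason it holds is that the gain of a gradient step exceeds the
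cost of a small change of link. We have not determined the smallest constant
that can replace $4$ in \eqref{eq-regime4}.

\appendix
\section*{Appendix}

\section{Factsheet on the loss of a link}\label{app-facts}

For an $(n,N)$-link $u$, a label $y\in\{0,1\}$ and $z\in\R$, the matching loss
is
\[
M_u(y,z)=\int_{u^{-1}(y)}^z(u(s)-y)\,\mathrm{d}s=U(z)+U^\star(y)-yz .
\]

\head{It is the proper loss.}
For $z$ in the domain of $u$ we have $(U^\star)'(u(z))=z$ and
$U^\star(u(z))=zu(z)-U(z)$, hence $M_u(y,z)=D_{U^\star}(y\|u(z))$. By
\eqref{eq-fit},
\begin{equation}\label{eq-LM}
L_t=\E[M_{u_t}(y,\ve{w}_t^\top\ve{x})]\qquad\text{for all }t\ge1.
\end{equation}

\head{It is smooth.}
Its derivative in $z$ is $u(z)-y$, which is $N$-Lipschitz on $\R$. Thus
\begin{equation}\label{eq-smooth}
M_u(y,z+h)\le M_u(y,z)+(u(z)-y)h+Nh^2/2\qquad\text{for all }z,h\in\R.
\end{equation}

\head{It is comparable to the square loss.}
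We have $\frac12(u(z)-y)^2=\int_{u^{-1}(y)}^z(u(s)-y)u'(s)\,\mathrm{d}s$, and
$(u(s)-y)\,\mathrm{d}s$ is nonnegative along the oriented interval of
integration. Almost everywhere, $u'\le N$ on $\R$ and $u'\ge n$ on the domain.
Therefore
\begin{equation}\label{eq-square}
M_u(y,z)\ge\frac{(u(z)-y)^2}{2N}\ \text{ on }\R,\qquad
M_u(y,z)\le\frac{(u(z)-y)^2}{2n}\ \text{ on the domain.}
\end{equation}

\section{Proof of Theorem~\ref{th-false}}\label{app-false}

Both runs have $d=1$, $X=1$ and $n_t=N_t$ for all $t$. Each link is then affine
on its domain, and Step 4 leaves no choice. By \eqref{eq-square}, a link of
slope $k$ has loss $(y-c)^2/(2k)$.

Take $a=n_0=N_0=n_1=N_1=1$. After iteration $0$, we have $w_1=0$, all estimates
equal $b$, and $u_1(z)=z+b$. At iteration $1$, the feasible vectors in Step 3
have the form $\hat y=w_2x+\text{constant}$, and the objective is
$\frac12\E[(\hat y-b)^2]$. Hence
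\begin{equation}\label{eq-proj}
u_2(w_2x)=b+w_2(x-\E[x])\quad\text{on }S,
\end{equation}
provided these values lie in $[0,1]$.

\head{Run (a).}
Let $b=0.9$. Let $S$ consist of $26$ copies of $(x,y)=(-1,0)$, $21$ copies of
$(1,0)$ and $3$ copies of $(1,1)$. Then
\[
\E[x]=-0.04,\quad \E[y]=\E[xy]=0.06,\quad
\mathrm{Var}(x)=0.9984,\quad \mathrm{Cov}(x,y)=0.0624,
\]
and $\mu_y-\mu_1=G_1=0.096$. We examine $t=1$, with $\delta_1=1/399$,
$\eps=f(\delta_1)=1/400$ and any admissible $\gamma_1$.

If $w_2=w\in[0,0.048]$, the scores $\pm w$ lie in the domain of $u_1$ and
$p_1^*=0.9-0.04w$. Since $w=\eta_1G_1$, condition \eqref{eq-rate} reads
\[
w=\tfrac{1-\gamma_1}{2}\big(0.096-\eps(1+\eps)(0.9-0.04w)\big).
\]
The right-hand side maps $[0,0.048]$ continuously into $(0,0.048)$, so there is
a solution $w$ in that interval, and we use it. The values in \eqref{eq-proj}
then lie in $(0.85,0.95)$.

The ratios in \eqref{eq-ratios} and \eqref{eq-extra} equal $1$. The regime
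condition \eqref{eq-regime} holds because
\[
4p_1^*\delta_1\le3.6/399<0.0091<0.009216=G_1^2 .
\]
The iteration is $\eps$-stable because, at $z_1=-w$,
\[
0\le u_2(z_1)-u_1(z_1)=0.04w\le0.00192<0.852/400\le\eps\,u_1(z_1).
\]
Yet \eqref{eq-proj} gives
\[
L_1-L_2=w\,\mathrm{Cov}(x,y)-\tfrac{w^2}{2}\mathrm{Var}(x)
=0.0624\,w(1-8w)\le\frac{0.0624}{32}=0.00195,
\]
while \eqref{eq-goal} requires $L_1-L_2\ge p_1^*\eps>0.89/400=0.002225$.

\head{Run (b).}
Let $S$ consist of $(1,0)$, two copies of $(\frac12,0)$, and $(\frac12,1)$, so
that $\E[x]=5/8$, $\E[y]=1/4$ and $\mu_y=1/8$. We examine $t=2$. Fix any
$\delta_2\in(0,1/1536]$ and set
\[
\eps=f(\delta_2),\qquad
\alpha=\frac{1-6\eps(1+\eps)}{57}\in\Big(0,\frac1{57}\Big),\qquad
b=\frac{3+5\alpha}{8}.
\]
The statement at $t=2$ does not restrict $\eta_1$. As
$\mu_y-\mu_1=(1-5b)/8<0$, we can choose $\eta_1>0$ so that $w_2=\alpha-1$. By
\eqref{eq-proj}, $u_2(z)=z+1$, and the estimates are $\alpha$ at $x=1$ and
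$(1+\alpha)/2$ at $x=\frac12$. Consequently
\[
L_2=\frac{3+2\alpha+7\alpha^2}{32}<\frac18,\qquad
\mu_y-\mu_2=-G_2=-\frac{1+7\alpha}{16}.
\]

Now take $n_2=N_2=2$ and $\eta_2=\alpha/G_2$, so that $w_3=-1$. The new scores
are $-1$ and $-\frac12$. Both lie in the domain of $u_2$, which maps them to $0$
and $\frac12$, so $p_2^*=3/8$. Condition \eqref{eq-rate} holds with
$\gamma_2=0$, since
\[
\frac14\Big(G_2-\frac38\,\eps(1+\eps)\Big)
=\frac{1+7\alpha-6\eps(1+\eps)}{64}=\alpha=\eta_2G_2 .
\]
Conditions \eqref{eq-regime} and \eqref{eq-regime4} hold because
$4\sqrt{3\delta_2/8}\le1/16<G_2$. The ratios in \eqref{eq-ratios} are $1$ and
$\frac12$.

Step 3 has a single feasible point, with estimates $0$ at $x=1$ and $1$ at
$x=\frac12$. Thus $u_3(-1)=u_2(-1)$ and the iteration is even $0$-stable. The
link $u_3$ has slope $2$, and two of the four examples have error $1$ while the
others have error $0$. Hence $L_3=\frac12\cdot\frac14=\frac18>L_2$. \qed

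\medskip\noindent\textbf{Remark} (feasibility).
Outside their theorem, \citet{nm} mention $n_t\le1/(z_m-z_1)\le N_t$ as a way to
make Step 3 feasible. Run (b) satisfies both inequalities at $t=2$, so adding
them does not save the published statement. Run (a) satisfies the first, which
is all that feasibility requires. The second never holds at $t=1$ under
\eqref{eq-rate}, since there $z_m-z_1\le2\eta_1G_1X<1/N_1$.

\medskip\noindent\textbf{Remark} (clipping).
The condition $z_1\ge u_t^{-1}(0)$ cannot be dropped from
Definition~\ref{def-stable}. In run (b), take instead $\alpha=0$, $n_2=N_2=1$
and any $\eta_2\in(0,\frac12]$, a range that contains the rate \eqref{eq-rate}.
Then $z_1=-1-\eta_2/16$ lies to the left of the domain of $u_2$. Step 3 keeps
the estimate $0$ at $x=1$, so $u_3(z_1)=u_2(z_1)=0$. It moves the estimate at
$x=\frac12$ from $\frac12$ to $\frac12+\eta_2/32$, away from the mean label
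$\frac13$ at that point, so the loss increases.

\section{Proof of Theorem~\ref{th-main}}\label{app-main}

\subsection{A helper result about one iteration}

\begin{lemma}\label{lem-step}
Let $t\ge1$ and $\kappa\in[0,1]$. If iteration $t$ is $\kappa$-stable and both
$N_{t-1}/n_t$ and $N_t/n_{t-1}$ are at most $1+\kappa$, then for any learning
rate,
\begin{equation}\label{eq-step}
L_{t+1}\le L_t-\eta_t\Big(1-\frac{\eta_tN_{t-1}X^2}{2}\Big)G_t^2
+\frac{2\kappa p_t^*}{n_t}.
\end{equation}
\end{lemma}

\begin{proof}
Write $u=u_t$ and $v=u_{t+1}$. For an example $(\ve{x},y)$ of $S$, let
$z=\ve{w}_{t+1}^\top\ve{x}$, $q=u(z)$ and $r=v(z)$. Note that $z\ge z_1$.

\emph{Moving the classifier.}
Apply \eqref{eq-smooth} at $\ve{w}_t^\top\ve{x}$ with
$h=\eta_t(\ve{\mu}_y-\ve{\mu}_t)^\top\ve{x}$ and average over $S$. Since
$\E[(\hat y_t-y)h]=-\eta_tG_t^2$ and $|h|\le\eta_tG_tX$, \eqref{eq-LM} gives
\begin{equation}\label{eq-gain}
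\E[M_u(y,z)]\le L_t-\eta_tG_t^2+\tfrac12N_{t-1}\eta_t^2G_t^2X^2 .
\end{equation}

\emph{Moving the link.}
We first check that $|r-q|\le\kappa q$. By stability and
$n_t\ge(1-\kappa)N_{t-1}$,
\[
r\ge v(z_1)+n_t(z-z_1)\ge(1-\kappa)\big(u(z_1)+N_{t-1}(z-z_1)\big)
\ge(1-\kappa)q .
\]
If $q=1$, then $r\le q$. Otherwise $[z_1,z]$ lies in the domain of $u$, and
\[
r\le v(z_1)+N_t(z-z_1)\le(1+\kappa)\big(u(z_1)+n_{t-1}(z-z_1)\big)
\le(1+\kappa)q .
\]
Since $z$ is in the domain of $v$, \eqref{eq-square} and
$n_t\ge(1-\kappa)N_{t-1}$ yield
\[
2n_t\big(M_v(y,z)-M_u(y,z)\big)\le(r-y)^2-(1-\kappa)(q-y)^2 .
\]
For $y=0$, the right-hand side is $(r-q)(r+q)+\kappa q^2\le3\kappa q$. For
$y=1$, it is at most $\kappa$, because $0\le1-r\le(1-\kappa)(1-q)+\kappa\cdot1$
and the square is convex. Averaging over $S$,
\[
L_{t+1}-\E[M_u(y,z)]\le\frac{\kappa\,\E[3q+y]}{2n_t}
\le\frac{2\kappa p_t^*}{n_t}.
\]
Adding \eqref{eq-gain} gives \eqref{eq-step}.
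\end{proof}

\subsection{Substituting the learning rate}

Let $\eps=f(\delta_t)<1$. Suppose that \eqref{eq-rate} and \eqref{eq-ratios}
hold, and that $G_t\ge c\sqrt{p_t^*\delta_t}\,X$ for some $c>1$. We have
$\eps(1+\eps)\le\eps/(1-\eps)=\delta_t$, and $G_t\le X$ because
$|y-\hat y_t|\le1$. Hence
\begin{equation}\label{eq-G}
c^2\eps(1+\eps)p_t^*\le G_t^2/X^2\le G_t/X ,
\end{equation}
so the bracket in \eqref{eq-rate} lies in $[1-c^{-2},1]$. Put
\[
s=(1+\eps)n_t\eta_tX^2,\qquad s_0=\tfrac12(1-\gamma_t)(1-c^{-2}).
\]
As $1\le(1+\eps)n_t/N_t\le2$, we get $s_0\le s\le1$. Also
$\eta_tN_{t-1}X^2\le s$, and $s(1-s/2)$ increases on $[0,1]$. With
\eqref{eq-G}, this gives
\begin{equation}\label{eq-final}
\eta_t\Big(1-\frac{\eta_tN_{t-1}X^2}{2}\Big)G_t^2
\ge\frac{s(1-s/2)\,G_t^2}{(1+\eps)n_tX^2}
\ge c^2s_0\Big(1-\frac{s_0}{2}\Big)\cdot\frac{\eps p_t^*}{n_t}.
\end{equation}
In Theorem~\ref{th-main}, $c=4$ and $\gamma_t\le\sqrt{f(1)/2}=\frac12$. So
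$s_0\ge\frac{15}{64}$ and $c^2s_0(1-s_0/2)\ge\frac{1695}{512}>3$.
Lemma~\ref{lem-step} with $\kappa=\eps$ now gives
$L_{t+1}\le L_t-(3-2)\,\eps p_t^*/n_t$, which is \eqref{eq-goal}. \qed

\section{Proof of Corollary~\ref{cor}}\label{app-cor}

For (i), use \eqref{eq-final} with $c=2$ and $\gamma_t=0$. Then $s_0=\frac38$
and $c^2s_0(1-s_0/2)=\frac{39}{32}$. Lemma~\ref{lem-step} with $\kappa=\eps/10$
gives \eqref{eq-goal}, since $\frac{39}{32}-\frac15>1$. For (ii),
Appendices~\ref{app-facts} and~\ref{app-main} use Steps 3 and 4 only through
\eqref{eq-fit}, which holds for every feasible point. \qed

\end{document}
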